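# Approximating the exponential of a compartmental matrix and its Fréchet derivative by rational functions of degree $O(\sqrt{n\log(n/\varepsilon)})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivities of an output of a linear decay or Markov model are given by the Fréchet derivative $L_{\exp}(A,E)$, where $A$ is compartmental and $E$ has rank one. We determine how large the numerical rank of this matrix can be when nothing is known about the rates. For every compartmental $A$ of order $n\ge2$ and every $\varepsilon\in(0,1]$, there is a rational function of degree $O(\sqrt{n\log(n/\varepsilon)})$, depending on $A$, that reproduces both $e^A$ and the map $L_{\exp}(A,\cdot)$ with absolute error $\varepsilon$. The bound involves neither the norm, the numerical range nor the eigenvectors of $A$. For $n\ge240$ and $\varepsilon\le n^{-2}$, the worst-case $\varepsilon$-rank in a unit rank-one direction is of the exact order $\min\{n,\sqrt{n\log(1/\varepsilon)}\}$. A single rational function that serves all compartmental matrices of order $n\ge3$ needs degree of order at least $n\log(1/\varepsilon)$ for small $\varepsilon$. For models without cycles, we give an explicit function that does not depend on the rates.

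## 1 Introduction

Many applications of the matrix exponential involve a real matrix $A$ that is *essentially nonnegative*, meaning that $a_{ij}\ge0$ for $i\ne j$. If its column sums are also nonpositive, $A$ is called *compartmental*. Such matrices describe radioactive decay, continuous-time Markov chains and pharmacokinetics. Their entries are rates, which often span many orders of magnitude.

The dependence of $e^A$ on the rates is described by the Fréchet derivative
$$L_{\exp}(A,E)=\int_0^1e^{sA}Ee^{(1-s)A}\,ds.\tag{1}$$
For any $f$ that is analytic near the spectrum of $A$, the derivative satisfies [1]
$$f\left(\begin{bmatrix}A&0\\E&A\end{bmatrix}\right)=\begin{bmatrix}f(A)&0\\L_f(A,E)&f(A)\end{bmatrix}.\tag{2}$$
All $n^2$ sensitivities of an output $\mathbf z^Te^A\mathbf y$ are entries of the single matrix $L_{\exp}(A,\mathbf y\mathbf z^T)$. This is used to rank nuclear reactions by importance [2].

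Kandolf, Koskela, Relton and Schweitzer [3] developed Krylov methods that approximate this matrix in low-rank form. For Hermitian $A$ with spectrum in $[-4\rho,0]$, they adapted the analysis of Hochbruck and Lubich [4] to obtain an error of order $e^{-m^2/(5\rho)}$ at rank $m$, up to algebraic factors, for $\sqrt{4\rho}\le m\le2\rho$. They also found that rank 7 suffices for three small transmutation problems, and they expected large savings for bigger ones. These problems are nonsymmetric, so their analysis does not apply. We ask how large the rank can be for an arbitrary compartmental matrix.

The available non-Hermitian bounds use polynomial [5–7] or rational [8] approximation on the numerical range. They deteriorate with the rates. Already for $A=\lambda\left[\begin{smallmatrix}-1&0\\1&0\end{smallmatrix}\right]$, the numerical range contains the positive number $(\sqrt2-1)\lambda/2$.

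Approximation on the negative real axis, which is standard in burnup calculations [9], and approximation on infinite sectors [10, 11] do not involve $\|A\|$. However, the eigenvalues of compartmental matrices of order $n$ reach the boundary of the Dmitriev–Dynkin sector $|\arg(-z)|\le\pi/2-\pi/n$ [12]. On this sector one needs degree of order $n\log(1/\varepsilon)$, which says nothing about the rank of an $n\times n$ matrix. We know of no earlier rate-independent bound that is sublinear in $n$ at high accuracy.

We prove that degree $O(\sqrt{n\log(n/\varepsilon)})$ suffices if the rational function may depend on $A$. In particular,
$$\sigma_{m+1}\big(L_{\exp}(A,\mathbf y\mathbf z^H)\big)\le n^{5/2}e^{-cm^2/n}\|\mathbf y\|\|\mathbf z\|$$
for every compartmental $A$, with an absolute constant $c>0$. This has the form of the Hermitian bound, with the dimension in place of the norm. The exponent is sharp up to the value of $c$.

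The extremal example is a chain with equal rates, as in the theorem of Aldous and Shepp [13] on the least variable absorption time. The closest precedent for our first step is a trace bound for Eulerian Laplacians by Cohen et al. [14]. Bounding ranks through rational approximation is an established technique; see, e.g., [15, 16].

Section 2 states the main result. Section 3 locates the pseudospectrum of a diagonally scaled version of $A$, and Section 4 approximates the exponential on this set. Section 5 gives explicit poles for decay chains, Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Approximating the Fréchet derivative

We write $\|\cdot\|$ for the two-norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, with $\sigma_j=0$ when $j$ exceeds the order of the matrix. The degree of a rational function $p/q$ in lowest terms is $\max\{\deg p,\deg q\}$. All constants in $O(\cdot)$ are absolute. Throughout Sections 2–4 we assume that $n\ge2$ and that
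$$A\in\mathbb R^{n\times n}\text{ is essentially nonnegative},\qquad\|e^{tA}\|\le M\quad\text{for all }t\ge0.\tag{3}$$
A compartmental matrix has $\|e^{tA}\|_1\le1$, so it satisfies (3) with $M=\sqrt n$.

We first recall how degree controls rank. Let $\mathcal K_m(A,\mathbf y)=\operatorname{span}\{\mathbf y,\dots,A^{m-1}\mathbf y\}$.

**Lemma 1.** *Let $r=p/q$ have degree at most $m$ and no pole in the spectrum of $A$. Then $\operatorname{rank}L_r(A,E)\le m\operatorname{rank}E$. The columns of $L_r(A,\mathbf y\mathbf z^H)$ lie in the rational Krylov space $q(A)^{-1}\mathcal K_m(A,\mathbf y)$, and those of its adjoint lie in $q(A)^{-H}\mathcal K_m(A^H,\mathbf z)$.*

*Proof.* The product rule applied to $qr=p$ gives
$$q(A)L_r(A,E)q(A)=L_p(A,E)q(A)-L_q(A,E)p(A)=\sum_{i,j=0}^{m-1}c_{ij}A^iEA^j,$$
where $\sum c_{ij}x^iy^j=(p(x)q(y)-q(x)p(y))/(x-y)$. All claims follow from this formula. ∎

Our main result is the following.

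**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $A$ satisfying (3) and every $\varepsilon\in(0,1]$, there is a rational function $r$ of degree at most*
$$C\sqrt{n\log(nM/\varepsilon)},$$
*with no pole in the spectrum of $A$, such that*
$$\|e^A-r(A)\|\le\varepsilon\quad\text{and}\quad\|L_{\exp}(A,E)-L_r(A,E)\|\le\varepsilon\|E\|\quad\text{for all }E\in\mathbb C^{n\times n}.$$

The proof occupies Sections 3 and 4. Since $r$ does not depend on $E$, one set of poles serves all initial states and all outputs.

**Corollary 3.** *Let $A$ satisfy (3), let $E$ have rank $p$, and put $c=C^{-2}$. Then*
$$\sigma_{pm+1}\big(L_{\exp}(A,E)\big)\le nM^3e^{-cm^2/n}\|E\|,\qquad m=0,1,2,\dots$$

*Proof.* Put $\varepsilon=nMe^{-cm^2/n}$. If $\varepsilon\le1$, combine Theorem 2 with Lemma 1 and $M\ge1$. Otherwise use $\|L_{\exp}(A,E)\|\le M^2\|E\|$, which follows from (1). ∎

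**Remark.** Condition (3) is unchanged when $A$ is replaced by $tA$ with $t>0$, so the bounds hold for every time horizon. In transmutation problems, fission can make column sums positive. If $\mathbf w^TA\le\alpha\mathbf w^T$ for a positive vector $\mathbf w$, such as the vector of mass numbers, then $A-\alpha I$ satisfies (3) with $M=\sqrt n\max_iw_i/\min_iw_i$. The results then hold for $A$ with the errors multiplied by $e^\alpha$. ◇

## 3 Locating the pseudospectrum

The eigenvalues of $A$ say little about $r(A)$, because $A$ may be far from normal. We therefore scale $A$ and show that the relevant part of a pseudospectrum lies in a sublevel set of a rational function of low degree.

### 3.1 Sectoriality up to low rank

For an Eulerian Laplacian, Cohen et al. [14] showed that the squares of the singular values in the next lemma sum to $O(n^2)$. We need a bound with faster decay in $j$.

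**Lemma 4.** *Let $Z\in\mathbb R^{n\times n}$ have nonpositive off-diagonal entries and positive row and column sums. Then $S=(Z+Z^T)/2$ is positive definite, and*
$$\sigma_j(S^{-1/2}ZS^{-1/2})\le3n/j,\qquad j=1,\dots,n.$$

*Proof.* The matrix $S$ is strictly diagonally dominant with positive diagonal, and hence positive definite. Put $K=(Z-Z^T)/2$.

For a matrix $X$, define the weights $w_{ij}=-x_{ij}$ for $i\ne j$ and $w_{i0}=\sum_jx_{ij}$. By the matrix-tree theorem [17], $\det X$ is the sum, over all spanning trees on $\{0,\dots,n\}$ directed towards $0$, of the product of the $n$ edge weights. Each weight of $K$ is at most the corresponding weight of $S$ in modulus. Therefore
$$|\det(S+xK)|\le(1+x)^n\det S,\qquad x\ge0.$$

Let $\kappa_1\ge\dots\ge\kappa_n$ be the singular values of the skew-symmetric matrix $S^{-1/2}KS^{-1/2}$. The last inequality gives
$$\prod_{i=1}^n(1+x^2\kappa_i^2)^{1/2}\le e^{nx}.$$
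If $\kappa_j>0$, the choice $x=2/\kappa_j$ yields $5^{j/2}\le e^{2n/\kappa_j}$. Thus $\kappa_j\le2.5\,n/j$, and $\sigma_j(S^{-1/2}ZS^{-1/2})=(1+\kappa_j^2)^{1/2}\le3n/j$. ∎

We bring $A$ into this form by a diagonal scaling, as is done for directed Laplacians in [14]. The matrix
$$G=(I-A)^{-1}=\int_0^\infty e^{-t}e^{tA}\,dt$$
is nonnegative and nonsingular, with $\|G\|\le M$. With $\mathbf 1$ the vector of ones, $\mathbf u=G\mathbf 1$ and $\mathbf v=G^T\mathbf 1$ are therefore positive. Put $D=\operatorname{diag}(\sqrt{v_i/u_i})$. The condition number of $D$ can be arbitrarily large, but (4) below will allow us to undo the scaling.

**Lemma 5.** *Let $\omega\ge1$, $B=D(A-\omega I)D^{-1}$ and $S=-(B+B^T)/2$. Then $S\succ(\omega-1)I$ and $\sigma_j(S^{-1/2}BS^{-1/2})\le3n/j$ for all $j$. Moreover,*
$$\|DG\|\le\sqrt nM,\qquad\|GD^{-1}\|\le\sqrt nM.\tag{4}$$

*Proof.* The matrix $Z=\operatorname{diag}(\mathbf v)(\omega I-A)\operatorname{diag}(\mathbf u)$ has row sums $v_i((\omega-1)u_i+1)$ and column sums $u_i((\omega-1)v_i+1)$, so Lemma 4 applies to it. With $\Pi=\operatorname{diag}(u_iv_i)$ we have $B=-\Pi^{-1/2}Z\Pi^{-1/2}$. A congruence preserves definiteness and changes the normalized matrix in Lemma 4 only by an orthogonal similarity. This gives the singular value bound. Definiteness for $\omega=1$ gives $S\succ(\omega-1)I$ in general.

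Next, $|(G\mathbf x)_i|\le u_i\|\mathbf x\|$ implies $\|DG\mathbf x\|^2\le\mathbf u^T\mathbf v\,\|\mathbf x\|^2\le nM^2\|\mathbf x\|^2$. The same argument applies to $D^{-1}G^T$. ∎

### 3.2 An approximate annihilator of low degree

By Lemma 5, the matrix $B$ satisfies a sector condition with constant $3n/k$ outside $k$ directions. We now show that the high-frequency part of its exponential is then exponentially close to a matrix of rank less than $4k$.

**Lemma 6.** *Let $S=-(B+B^H)/2\succ0$ and $\sigma_{k+1}(S^{-1/2}BS^{-1/2})\le\kappa$, where $k\ge1$ and $\kappa>0$. For $\theta>0$ and an integer $N\ge1$, put $\Omega=2\kappa N/\theta$ and $Y=B(B-\Omega I)^{-1}$. Then*
$$\sigma_{4k}(Y^Ne^{\theta B})\le2^{-N/2}.$$

*Proof.* We may assume $4k\le n$. Let $R=I-Y=\Omega(\Omega I-B)^{-1}$. Given $\mathbf x$, write $\mathbf p=R\mathbf x$ and $\mathbf q=Y\mathbf x=-B\mathbf p/\Omega$. Then $\mathbf x=\mathbf p+\mathbf q$ and $\operatorname{Re}\mathbf p^H\mathbf q\ge0$. Hence $\|R\|\le1$, $\|Y\|\le1$, and
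$$\|\mathbf q\|^2\le\operatorname{Re}\mathbf x^H\mathbf q\le|\mathbf x^HB\mathbf p|/\Omega.$$
If $S^{1/2}\mathbf x$ is orthogonal to the first $k$ left singular vectors of $S^{-1/2}BS^{-1/2}$, then
$$|\mathbf x^HB\mathbf p|\le\tfrac\kappa2(\mathbf x^HS\mathbf x+\mathbf p^HS\mathbf p).$$
The Hermitian matrix $Y^HY-\frac\kappa{2\Omega}(S+R^HSR)$ thus has at most $k$ positive eigenvalues, and none exceeds $1$. Consequently
$$Y^HY\preceq\frac\kappa{2\Omega}(S+R^HSR)+P$$
for an orthogonal projector $P$ of rank at most $k$.

Put $\tau=\theta/N$ and $T=Ye^{\tau B}$. The matrices $e^{sB}$, $s\ge0$, are contractions that commute with $Y$ and $R$, and $\int_0^\infty e^{sB^H}Se^{sB}ds=I/2$. Therefore
$$T^HT\preceq\frac1\tau\int_0^\tau e^{sB^H}Y^HYe^{sB}ds\preceq\frac\kappa{2\Omega\tau}I+\bar P=\frac14I+\bar P.$$
Here $\bar P=\tau^{-1}\int_0^\tau e^{sB^H}Pe^{sB}ds$ is positive semidefinite with trace at most $k$. It follows that $\sum_{i\le4k}\sigma_i(T)^2\le2k$.

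Horn's inequality [18, Theorem 3.3.4] gives $\prod_{i\le j}\sigma_i(T^N)\le\prod_{i\le j}\sigma_i(T)^N$. With the arithmetic–geometric mean inequality, we obtain
$$\sigma_{4k}(T^N)\le\Big(\prod_{i\le4k}\sigma_i(T)\Big)^{N/(4k)}\le2^{-N/2}.\qquad∎$$

To remove the remaining directions, we use Blaschke products
$$b(z)=\prod_i\frac{z-\zeta_i}{z+\bar\zeta_i},\qquad\operatorname{Re}\zeta_i<0,$$
which satisfy $|b|\le1$ in the left half-plane.

We need the theorem of Adamyan, Arov and Krein [19] in its matrix-valued form, for which see Glover [20]. Call a matrix *stable* if its eigenvalues have negative real parts. Let $\Phi(t)=W_1e^{tX}W_2$ with $X$ stable, and let $\Gamma$ be the Hankel operator
$$(\Gamma g)(t)=\int_0^\infty\Phi(t+s)g(s)\,ds$$
on $L^2(0,\infty;\mathbb C^n)$. The theorem states that for every $j\ge0$ there is a kernel $\widehat W_1e^{t\widehat X}\widehat W_2$, with $\widehat X$ stable of order at most $j$, whose Hankel operator satisfies $\|\Gamma-\widehat\Gamma\|=\sigma_{j+1}(\Gamma)$. The next lemma is a direct consequence.

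**Lemma 7.** *Let $B+B^H\prec0$, let $T$ commute with $B$, and let $j\ge0$. Then some Blaschke product $b$ of degree at most $j$ satisfies $\|b(B)T\|\le\sigma_{j+1}(T)$.*

*Proof.* Put $Q=(-B-B^H)^{1/2}$ and define
$$(\mathcal O\mathbf x)(t)=Qe^{tB}\mathbf x,\qquad\mathcal Cg=\int_0^\infty e^{sB}Qg(s)\,ds.$$
Then $\mathcal O^*\mathcal O=\mathcal C\mathcal C^*=I$. Thus $\Gamma=\mathcal OT\mathcal C$ has the same nonzero singular values as $T$, and it is the Hankel operator with kernel $Qe^{tB}TQ$. Choose $\widehat\Gamma$ as above, and let the zeros of $b$ be the eigenvalues of $\widehat X$, with multiplicities.

For $\operatorname{Re}\zeta<0$, let
$$(U_\zeta g)(s)=g(s)+2\operatorname{Re}\zeta\int_0^se^{\bar\zeta(s-t)}g(t)\,dt.$$
This operator multiplies the transform $\int_0^\infty e^{sz}g(s)\,ds$ by $(z-\zeta)/(z+\bar\zeta)$, so it is an isometry by Plancherel's theorem. Let $U$ be the product of the $U_\zeta$ over the zeros of $b$. For every stable $X$ and constant matrix $W$, Fubini's theorem gives
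$$\int_0^\infty e^{sX}W(Ug)(s)\,ds=b(X)\int_0^\infty e^{sX}Wg(s)\,ds.$$
Hence $\Gamma U=\mathcal OTb(B)\mathcal C$, while $\widehat\Gamma U=0$ because $b(\widehat X)=0$. We conclude that $\|Tb(B)\|=\|(\Gamma-\widehat\Gamma)U\|\le\sigma_{j+1}(T)$. ∎

For the rest of the proof, let $\ell$ be an integer with $2\le\ell\le n$, and put
$$k=\lceil\sqrt{n\ell}\,\rceil,\qquad\delta=e^{-6\ell},\qquad B=D(A-5\ell I)D^{-1},\qquad\Lambda=\{z:\sigma_n(zI-B)\le\delta\}.\tag{5}$$
Thus $\ell\le k\le n$, and the compact set $\Lambda$ is the $\delta$-pseudospectrum of $B$.

**Proposition 8.** *Every $z\in\Lambda$ satisfies*
$$\operatorname{Re}z\le-4\ell,\qquad|z|\le4n|\operatorname{Re}z|.\tag{6}$$
*Moreover, there are $\Omega\in(0,10800k]$ and a Blaschke product $b$ of degree at most $4k$ such that $\psi(z)=b(z)\big(z/(z-\Omega)\big)^{18\ell}$ satisfies*
$$|\psi(z)|\le e^{-4\ell}\qquad\text{for all }z\in\Lambda\text{ with }\operatorname{Re}z\ge-100\ell.\tag{7}$$

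*Proof.* By Lemma 5, the numerical range of $B$ lies in $\{\operatorname{Re}z\le1-5\ell,\ |z|\le3n|\operatorname{Re}z|\}$. Every point of $\Lambda$ is within distance $\delta\le1$ of it. This gives (6).

Apply Lemma 6 with $\kappa=3n/k$, $N=18\ell$ and $\theta=1/100$, so that $\Omega=10800\,n\ell/k\le10800k$. Lemma 7 then provides $b$ such that $\phi(z)=\psi(z)e^{z/100}$ satisfies $\|\phi(B)\|\le2^{-9\ell}\le\delta$.

Fix $z\in\Lambda$. Since $|\phi|\le1$ in the closed left half-plane and $\operatorname{Re}z\le-2$, the maximum principle shows that
$$\phi_z(\zeta)=\frac{\phi(\zeta)-\phi(z)}{\zeta-z}$$
is also bounded by $1$ there. Von Neumann's inequality gives $\|\phi_z(B)\|\le1$. For a unit vector $\mathbf x$ with $\|(B-zI)\mathbf x\|\le\delta$, the identity
$$\phi(z)\mathbf x=\phi(B)\mathbf x-\phi_z(B)(B-zI)\mathbf x$$
yields $|\phi(z)|\le2\delta$. If $\operatorname{Re}z\ge-100\ell$, then $|\psi(z)|\le2e^{-5\ell}\le e^{-4\ell}$. ∎

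## 4 Convergence analysis

### 4.1 A Zolotarev-type bound for arbitrary compact sets

The set $\Lambda$ may have many components, so asymptotic convergence rates with constants that depend on the geometry are not sufficient. We use a greedy choice of zeros and poles in the manner of Bagby [21], with a nonasymptotic version of the usual energy argument [22]. Integration with respect to area is denoted by $d^2z$.

**Lemma 9.** *Let $\Lambda,F\subset\mathbb C$ be nonempty and compact. Let $\varphi$ be a real, compactly supported function with Lipschitz constant $\gamma$, equal to $0$ on $\Lambda$ and to $1$ on $F$. Put $\mathcal D=\int|\nabla\varphi|^2d^2z$. For every integer $m\ge1$ there is a function*
$$s(z)=\prod_{i=1}^j\frac{z-z_i}{z-\zeta_i},\qquad j<m,\quad z_i\in\Lambda,\quad\zeta_i\in F,$$
*such that*
$$\max_{z\in\Lambda,\ \zeta\in F}\frac{|s(z)|}{|s(\zeta)|\,|z-\zeta|}\le4\gamma\exp\Big(-\frac{\pi m}{4\mathcal D}\Big).\tag{8}$$

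*Proof.* Start with $s_0=1$. Let $a_j$ be the left-hand side of (8) for $s_j$. Obtain $s_{j+1}$ by appending a pair $(z_{j+1},\zeta_{j+1})$ at which this maximum is attained. We may assume $a_0,\dots,a_{m-1}>0$. The points are then distinct, and
$$\Delta:=\prod_{j<m}a_j=\frac{\prod_{i<j\le m}|z_i-z_j|\,|\zeta_i-\zeta_j|}{\prod_{i,j\le m}|z_i-\zeta_j|}.$$

Put $\rho=1/(4\gamma)$, so that $\operatorname{dist}(\Lambda,F)\ge4\rho$. Let $\mu_a$ be the uniform probability measure on the circle of radius $\rho$ about $a$. Its logarithmic energy is $\log(1/\rho)$. The mutual energy of $\mu_a$ and $\mu_{a'}$ is at most $\log(1/|a-a'|)$, with equality if $|a-a'|\ge2\rho$. The energy of $\nu=\sum_{i\le m}(\mu_{\zeta_i}-\mu_{z_i})$ therefore satisfies
$$I(\nu)\le2m\log(1/\rho)-2\log\Delta.$$

The logarithmic potential $V$ of $\nu$ is Lipschitz. Since $\nu$ has total mass zero, $\int|\nabla V|^2d^2z=2\pi I(\nu)$. We have $\varphi\ge3/4$ on the circles about the $\zeta_i$ and $\varphi\le1/4$ on those about the $z_i$. Green's formula and the Cauchy–Schwarz inequality give
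$$\pi m\le2\pi\int\varphi\,d\nu=\int\nabla\varphi\cdot\nabla V\,d^2z\le\sqrt{2\pi\mathcal D\,I(\nu)}.$$
Thus $I(\nu)\ge\pi m^2/(2\mathcal D)$, and $\min_{j<m}a_j\le\Delta^{1/m}\le\rho^{-1}e^{-\pi m/(4\mathcal D)}$. ∎

### 4.2 Approximation on the pseudospectrum

We approximate $z^7e^z$ and later divide by $z^7$. The resulting decay at infinity removes all dependence on $\|A\|$.

**Proposition 10.** *Let $f(z)=z^7e^z$. In the setting (5), there is a rational function $r_0$ of degree $O(k)$, with no pole in $\Lambda$, such that*
$$\max_\Lambda|f-r_0|\le n^{O(1)}e^{-50\ell}.$$

*Proof. Step 1: cutoff functions.* For $\operatorname{Re}z<0$, define
$$h(z)=-\log|\psi(z)|\in[0,\infty],\qquad w(z)=\min\Big\{\frac{h(z)}\ell,\ 4-\frac{\operatorname{dist}(z,\Lambda)}\ell\Big\}.$$
The function $w$ is locally Lipschitz. By (7), it equals $4$ at all points of $\Lambda$ with $\operatorname{Re}z\ge-100\ell$. Let
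$$\mathcal U=\{w\ge1,\ \operatorname{Re}z\ge-100\ell\},\qquad F=\{2\le w\le3,\ \operatorname{Re}z\ge-50\ell\}\subset\mathcal U.$$
Points of $\mathcal U$ are within distance $3\ell$ of $\Lambda$. By (6), they satisfy $\operatorname{Re}z\le-\ell$ and $|z|\le n^{O(1)}$. In particular, both sets are compact.

With $[t]=\min\{1,\max\{0,t\}\}$, put
$$\varphi=\Big[\min\Big\{w-1,\ 4-w,\ 2+\frac{\operatorname{Re}z}{50\ell}\Big\}\Big],\qquad\chi=\big[\min\{w-2,\ 50\ell+\operatorname{Re}z\}\big].$$
These functions vanish outside $\mathcal U$, and we extend them by zero to $\mathbb C$. We have $\varphi=0$ on $\Lambda$ and $\varphi=1$ on $F$.

Almost everywhere on $\mathcal U$, either $|\nabla w|\le1/\ell$, or else $\ell\le h\le4\ell$ and $|\nabla w|=|\psi'/\psi|/\ell$. Cauchy's estimate gives $|\psi'|\le1$ on $\mathcal U$. Hence $\varphi$ and $\chi$ have Lipschitz constants at most $e^{4\ell}$.

*Step 2: the Dirichlet integral.* The same description of $\nabla w$ gives
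$$\mathcal D=\int|\nabla\varphi|^2d^2z\le\frac1{\ell^2}\Big(\operatorname{area}\mathcal U+\int_{\{\ell\le h\le4\ell\}}|\psi'/\psi|^2d^2z\Big).$$
The function $\psi$ takes each value at most $4k+18\ell\le22k$ times. Substituting $\xi=\psi(z)$ bounds the last integral by $22k\cdot6\pi\ell$.

To bound the area, we apply
$$\int_{\mathbb R}\log\frac{y^2+\alpha^2}{y^2+\beta^2}\,dy=2\pi(|\alpha|-|\beta|)$$
to each factor of $\psi$. For $x<0$ this gives
$$\int_{\mathbb R}h(x+iy)\,dy\le8\pi k|x|+18\pi\ell\,\Omega.$$
Now integrate over $-100\ell\le x<0$. Since $h\ge0$ in this strip and $h\ge\ell$ on $\mathcal U$, we get $\operatorname{area}\mathcal U=O(k\ell)$. Consequently $\mathcal D=O(k/\ell)$.

*Step 3: the approximant.* If $F$ is nonempty, Lemma 9 with a suitable $m=O(k)$ provides $s$ for which the left-hand side of (8) is at most $e^{-54\ell}$. If $F$ is empty, take $s=1$. Define
$$r_0(z)=\frac1\pi\int_Ff(\zeta)\,\bar\partial\chi(\zeta)\,\frac{1-s(z)/s(\zeta)}{z-\zeta}\,d^2\zeta.$$
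As a function of $z$, the last fraction is a polynomial of degree less than $\deg s$ divided by the denominator of $s$. Thus $r_0$ is rational of degree $O(k)$, with poles in $F$.

For $z\in\Lambda$, the Cauchy–Pompeiu formula for $\chi f$ yields
$$f(z)-r_0(z)=(1-\chi(z))f(z)+\frac1\pi\int_{\mathbb C\setminus F}\frac{f\,\bar\partial\chi}{z-\zeta}\,d^2\zeta+\frac1\pi\int_F\frac{f\,\bar\partial\chi\;s(z)}{s(\zeta)(z-\zeta)}\,d^2\zeta.$$
Each of the three terms is at most $n^{O(1)}e^{-50\ell}$ in modulus:

- The first vanishes unless $x=\operatorname{Re}z<1-50\ell$. In that case (6) gives $|f(z)|\le(4n|x|)^7e^x\le n^{O(1)}e^{-50\ell}$.
- Outside $F$, the gradient of $\chi$ vanishes almost everywhere except on $\mathcal U\cap\{-50\ell\le\operatorname{Re}\zeta\le1-50\ell\}$. There $|\nabla\chi|\le1$ and $|f|\le n^{O(1)}e^{-50\ell}$. In addition, $\int_{\mathcal U}|z-\zeta|^{-1}d^2\zeta\le2\sqrt{\pi\operatorname{area}\mathcal U}$.
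- On $F$ we have $|f\,\bar\partial\chi|\le n^{O(1)}e^{4\ell}$, and the remaining factor is at most $e^{-54\ell}$. The area of $F$ is $O(k\ell)$. ∎

### 4.3 Proof of Theorem 2

First let $2\le\ell\le n$. Put $\widetilde A=A-5\ell I$ and $g(z)=e^z-r_0(z)/z^7$. The function $g$ is analytic near $\Lambda$, and
$$|g(z)|\le n^{O(1)}e^{-50\ell}|z|^{-7},\qquad z\in\Lambda.$$

The cutoff $\chi_1(z)=[\,2-2\sigma_n(zI-B)/\delta\,]$ has Lipschitz constant at most $2/\delta$. It is supported in $\Lambda$ and equals $1$ near the spectrum of $\widetilde A$. Let
$$\Sigma=\{z:\delta/2\le\sigma_n(zI-B)\le\delta\},\qquad R(z)=(zI-\widetilde A)^{-1}.$$
The Cauchy–Pompeiu formula, used as a functional calculus as in Dyn'kin [23], gives
$$g(\widetilde A)=-\frac1\pi\int_\Sigma g\,\bar\partial\chi_1\,R(z)\,d^2z,\qquad L_g(\widetilde A,E)=-\frac1\pi\int_\Sigma g\,\bar\partial\chi_1\,R(z)ER(z)\,d^2z.\tag{9}$$
The first formula holds, with the same $\chi_1$, for all matrices near $\widetilde A$. The second follows by differentiation.

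We now undo the scaling. With $z_0=1-5\ell$ we have $G=R(z_0)$. Two applications of the resolvent identity give
$$R(z)=G+(z_0-z)G^2+(z_0-z)^2\,(GD^{-1})(zI-B)^{-1}(DG).$$
On $\Sigma$ we have $|z|\ge4\ell$, hence $|z_0-z|\le3|z|$, and also $\|(zI-B)^{-1}\|\le2/\delta$. By (4),
$$\|R(z)\|\le22\,nM^2|z|^2/\delta,\qquad z\in\Sigma.$$
For $\|E\|\le1$, both integrands in (9) are therefore at most $(nM)^{O(1)}\delta^{-3}e^{-50\ell}|z|^{-3}$ in norm. The integral of $|z|^{-3}$ over $|z|\ge1$ is $2\pi$.

It follows that
$$r(z)=e^{5\ell}\,\frac{r_0(z-5\ell)}{(z-5\ell)^7}$$
has degree $O(\sqrt{n\ell})$ and that both of its errors, for $\|E\|\le1$, are at most
$$(nM)^{c_1}e^{5\ell+18\ell-50\ell}=(nM)^{c_1}e^{-27\ell}.$$
Here $c_1$ is an absolute constant.

Let $\ell\ge2$ be the least integer for which this expression is at most $\varepsilon$. Then $\ell=O(\log(nM/\varepsilon))$. If $\ell\le n$, the proof is complete.

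If $\ell>n$, let $r$ instead be the Hermite interpolation polynomial of $e^z$ at the roots of $\det(zI-A)^2$. It is exact for the block matrix in (2), whatever $E$ is, so both errors vanish. Its degree is less than $2n\le2\sqrt{n\ell}$. ∎

## 5 The special case of decay chains

Associate with $A$ the directed graph that has an edge $j\to i$ whenever $i\ne j$ and $a_{ij}>0$. For pure decay this graph has no cycles. In that case the poles can be given explicitly, and the length of the longest chain takes the place of $n$. We use the trapezoidal rule on a parabola, as Weideman and Trefethen do [24], but widen the parabola according to the chain length.

**Theorem 11.** *Let $A$ be compartmental. Suppose that its graph has no directed cycles and that every directed path has at most $d$ vertices. Let $\ell\ge2$, let $\Omega\ge\max\{2\sqrt{d\ell},4\ell\}$ be an integer, and define*
$$\zeta(t)=\ell(2-t^2)+i\Omega t,\qquad r(z)=\frac1{2\pi i\,\Omega}\sum_{j=-3\Omega}^{3\Omega}\frac{e^{\zeta(j/\Omega)}\,\zeta'(j/\Omega)}{\zeta(j/\Omega)-z}.$$
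*Then, for all $E$,*
$$\|e^A-r(A)\|_1\le d^2\Omega e^{-2\ell},\qquad\|L_{\exp}(A,E)-L_r(A,E)\|_1\le d^2\Omega e^{-2\ell}\|E\|_1.$$

*Proof.* Let $t=x+iy$ with $|y|\le\ell/\Omega\le1/4$. Then
$$\ell(1-x^2)\le\operatorname{Re}\zeta\le\ell(4-x^2),\qquad|\operatorname{Im}\zeta|\ge\tfrac78\Omega|x|,\qquad|\zeta'|\le\Omega(2+|x|).$$
Treating $|x|\le1/2$ and $|x|>1/2$ separately shows that $\zeta$ has distance at least $1$ from $(-\infty,0]$.

Write $A=W-Q$, where $Q=\operatorname{diag}(q_j)$ with $q_j=-a_{jj}\ge0$. The $j$th column sum of $W\ge0$ is at most $q_j$. Hence
$$\|W(\zeta I+Q)^{-1}\|_1\le\beta:=\sup_{q\ge0}\frac q{|\zeta+q|}.$$
We have $\beta=1$ if $\operatorname{Re}\zeta\ge0$, and $\beta=|\zeta|/|\operatorname{Im}\zeta|$ otherwise. In both cases
$$\beta^2\le1+\frac{64\ell^2x^2}{49\Omega^2}\le e^{\ell x^2/(3d)}.$$
The $d$th power of $W(\zeta I+Q)^{-1}$ vanishes, so the Neumann series gives $\|(\zeta I-A)^{-1}\|_1\le d\,e^{\ell x^2/6}$.

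Let $\|E\|_1=1$, and write $e^A$ and $L_{\exp}(A,E)$ as Cauchy integrals along $\zeta(\mathbb R)$. As functions of $t$, both integrands are analytic in the strip, with 1-norm at most
$$\Psi(x)=\frac{d^2\Omega}{2\pi}(2+|x|)\,e^{4\ell-2\ell x^2/3}.$$
By [25, Theorem 5.1], the infinite trapezoidal rule with step $1/\Omega$ has error at most
$$\frac2{e^{2\pi\ell}-1}\int_{\mathbb R}\Psi\,dx\le0.7\,d^2\Omega e^{-2\ell}.$$
The terms with $|j|>3\Omega$ contribute at most $2\int_3^\infty\Psi\,dx\le0.2\,d^2\Omega e^{-2\ell}$. The truncated sums are $r(A)$ and $L_r(A,E)$. ∎

**Remark.** For $\varepsilon\le1/2$, Theorem 11 reaches accuracy $\varepsilon$ with
$$O\big(\sqrt{d\log(d/\varepsilon)}+\log(d/\varepsilon)\big)$$
poles, whatever the number of species and their half-lives. The quadrature weights grow like $e^{2\ell}$, so the formula is subject to cancellation in floating-point arithmetic. This does not affect the resulting rank bound. ◇

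## 6 Lower bounds

### 6.1 Sharpness of the rank and the degree

Let $J_n$ be the lower shift matrix of order $n$. The following example is a decay chain with equal rates.

**Theorem 12.** *Let $n\ge240$, $1\le m\le n/80$ and $A=n(J_n-I)$. Then*
$$\sigma_m\big(L_{\exp}(A,\mathbf e_1\mathbf e_n^T)\big)\ge\frac1{2n}e^{-80m^2/n}.$$
*Moreover, $A'=n(J_{2n}-I)$ satisfies $\|e^{A'}-r(A')\|\ge\frac12e^{-80m^2/n}$ for every rational $r$ of degree less than $m$ for which $r(A')$ is defined.*

*Proof.* Let $p_j=e^{-n}n^j/j!$, with $p_j=0$ for $j<0$. Evaluating (1) by the beta integral shows that $T=nL_{\exp}(A,\mathbf e_1\mathbf e_n^T)$ has entries $T_{ij}=p_{n+i-j}$. It is a section of the convolution operator $T_\infty$ on $\ell^2(\mathbb Z)$, whose symbol has modulus
$$e^{-n(1-\cos\vartheta)}\ge e^{-n\vartheta^2/2}.$$

Put $a=\lfloor n/(2m)\rfloor\ge n/(4m)$. Consider the $m$-dimensional space of vectors $\mathbf x$ that are constant on each of $m$ consecutive blocks of length $a$, starting at index $\lfloor n/4\rfloor+1$, and zero elsewhere. The modulus of the Fourier transform of $\mathbf x$ is a $2\pi/a$-periodic function times $|\sin(a\vartheta/2)/\sin(\vartheta/2)|$. The latter factor is at least $2a/\pi$ for $|\vartheta|\le\pi/a$. By Parseval's identity, this interval carries at least the fraction $4/\pi^2$ of $\|\mathbf x\|^2$. Hence
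$$\|T_\infty\mathbf x\|\ge\frac2\pi e^{-n\pi^2/(2a^2)}\|\mathbf x\|\ge\frac2\pi e^{-80m^2/n}\|\mathbf x\|.$$

The entries of $T_\infty\mathbf x$ outside $\{1,\dots,n\}$ involve only those $p_j$ with $|j-n|>n/4$. By the Chernoff bound for the Poisson distribution, these $p_j$ sum to at most $2e^{-n/40}$. Young's inequality now gives
$$\|T\mathbf x\|\ge\Big(\frac2\pi e^{-80m^2/n}-2e^{-n/40}\Big)\|\mathbf x\|\ge\frac12e^{-80m^2/n}\|\mathbf x\|.$$
In the last step we used $80m^2/n\le n/80$ and $2e^{-n/80}\le0.1$. This proves the first claim.

The matrix $A'$ has the block form in (2) with $E=n\mathbf e_1\mathbf e_n^T$. The lower left block of $e^{A'}$ is $T$. That of $r(A')$ has rank less than $m$ by Lemma 1. The second claim follows. ∎

The *$\varepsilon$-rank* of a matrix is the number of its singular values that exceed $\varepsilon$.

**Corollary 13.** *Let $n\ge240$ and $0<\varepsilon\le n^{-2}$. The largest $\varepsilon$-rank of $L_{\exp}(A,\mathbf y\mathbf z^H)$, over all compartmental $A$ of order $n$ and all unit vectors $\mathbf y,\mathbf z$, lies between two positive absolute multiples of*
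$$\min\{n,\sqrt{n\log(1/\varepsilon)}\}.$$

*Proof.* The upper bound follows from Theorem 2 with $M=\sqrt n$ and Lemma 1. For the lower bound, apply Theorem 12 with
$$m=\Big\lfloor\min\Big\{\frac n{80},\ \frac1{16}\sqrt{n\log(1/\varepsilon)}\Big\}\Big\rfloor\ge3.$$
It gives $\sigma_m>\varepsilon^{1/3}/(2n)\ge\varepsilon$. ∎

### 6.2 The rational function must depend on the matrix

The function in Theorem 11 does not depend on the rates. Once cycles are allowed, no such function of comparable degree exists.

**Proposition 14.** *Let $n\ge3$. Suppose that $r$ has degree $m$ and that $r(A)$ is defined with $\|e^A-r(A)\|\le\varepsilon$ for every compartmental $A$ of order $n$. Then*
$$2m+1\ge\frac{\log(1/\varepsilon)}{\pi\tan(\pi/n)}.$$

*Proof.* Let $P$ be the cyclic shift of order $n$. As $\lambda\ge0$ varies, the eigenvalue $\lambda(e^{2\pi i/n}-1)$ of $\lambda(P-I)$ traces the ray
$$z(t)=t\,(i-\tan(\pi/n)),\qquad t\ge0.$$
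Thus $|e^z-r(z)|\le\varepsilon$ on this ray. At $t=\pi j$ we have $e^{z(t)}=(-1)^je^{-\pi j\tan(\pi/n)}$.

Suppose the asserted inequality fails. Then $\operatorname{Re}r(z(\pi j))$ alternates strictly in sign for $j=0,\dots,2m+1$. With $r=p/q$, the same holds for the real polynomial $\operatorname{Re}\big(p(z(t))\overline{q(z(t))}\big)$. This is impossible, because its degree is at most $2m$. ∎

For $\varepsilon\le1/n$, the degree needed by a fixed rational function is thus, up to a constant, at least the square of the bound in Theorem 2.

## 7 Conclusions

The exponential of a compartmental matrix and its Fréchet derivative can be approximated to absolute accuracy $\varepsilon$ by one rational function of degree $O(\sqrt{n\log(n/\varepsilon)})$, however stiff or nonnormal the matrix is. At any accuracy that is polynomial in $1/n$, the $n^2$ sensitivities of a normalized output can therefore be represented by $O(n^{3/2}\sqrt{\log n})$ numbers. The factors lie in rational Krylov spaces of the kind used in [3]. A decay chain with equal rates shows that the order of the rank cannot be improved for $\varepsilon\le n^{-2}$.

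Theorem 2 is an existence result, and the constant produced by its proof is large. We have not shown that the rational Arnoldi approximation of [3] attains the bound, and for models with cycles our construction of the poles is not a practical algorithm. Finding suitable poles with only $O(\sqrt{n\log(n/\varepsilon)})$ shifted linear solves remains open.
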